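# Scattering in bridge matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge matching reproduces the marginals of a paired dataset, but in general not its pairing. We determine which pairing it produces instead, as the noise vanishes, when the pairs lie on a manifold of dimension smaller than that of the ambient space. The sampler converges to a random broken line, which follows the training segments and may change segment where they meet. When two segments meet, the probability of changing is a Metropolis acceptance probability. When more meet, it is given by an explicit scattering map that satisfies detailed balance. Successive decisions are correlated through a hidden Brownian bridge, so the limit of the Markovian projection need not be Markov. The pairing survives if and only if it is carried by segments that never meet. The results cover every finite dataset, and every such manifold coupling after almost any rotation of the target.

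## 1 Introduction

Bridge matching learns a diffusion between two distributions from paired samples (Peluchetti, 2023; Shi et al., 2023). Each pair is joined by a Brownian bridge with noise level $\sigma$, and the mixture of these bridges is replaced by its Markovian projection. De Bortoli et al. (2023) showed, under regularity assumptions, that this preserves the training coupling only when it is the Schrödinger bridge. They restore the coupling by giving the initial point to the drift.

Their experiments suggest that the failure has structure. In their Figure 1, two groups of paths are trained to cross, and the sampler loses the crossing. In their bidirectional translation tasks, it tends to turn around halfway and return its input. We therefore ask: **when training paths cross, by what rule does bridge matching choose the way out?**

Setting $\sigma=0$ does not give the answer. For the couplings considered here, the position determines the training pair at almost every time. The flow matching loss is then zero, and both going straight and turning solve the flow matching ODE. The decision is made in a time window of length $\sigma$, which disappears at $\sigma=0$.

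We resolve this window and identify the limit of the whole path law (Proposition 4). Three consequences follow.

- The limit preserves the coupling exactly when the training segments, outside a null set, never meet (Corollary 5).
- A sample on a stream of mass $F_1$ that meets a stream of mass $F_2$ switches with probability $\min(1,F_2/F_1)$ (Proposition 6). No rule that preserves the marginals can switch more often.
- A deterministic pairing can have a random limit, and the limit can fail to be Markov (Section 6).

Section 2 describes the setting and Section 3 constructs the limit. Section 4 solves the scattering problem in two cases. Related work is in Section 5, examples are in Section 6, and limitations are in Section 7.

**Notation.** A *label* is a pair $\theta=(x_0,x_1)\in\mathbb R^{2d}$. Its position is $\gamma_t\theta=(1-t)x_0+tx_1$ and its velocity is $v_\theta=x_1-x_0$. We set $\tau_t=t(1-t)$. Gaussian laws are written $\mathcal N$, and $G$ is the standard normal distribution function. Positive constants $c,C$ may change from line to line.

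## 2 Background

**Bridge matching.** Let $\Pi$ be a compactly supported coupling. Set $I_t=\gamma_t\theta+\sigma\sqrt{\tau_t}Z$, with $\theta\sim\Pi$ and $Z\sim\mathcal N(0,\mathrm{Id})$ independent. The bridge matching process is

$$
dX^\sigma_t=b^\sigma_t(X^\sigma_t)\,dt+\sigma\,dB_t,\qquad b^\sigma_t(x)=\frac{\mathbb E[x_1\mid I_t=x]-x}{1-t},\qquad X_0^\sigma\sim\Pi_0. \tag{1}
$$

The conditional expectation is bounded, so Girsanov's theorem gives uniqueness in law on $[0,1)$. On compact subintervals of $(0,1)$, the drift is Lipschitz in $x$.

We use the mimicking theorem (Gyöngy, 1986; Brunick and Shreve, 2013). For an Itô process with constant noise and integrable drift, it provides a weak solution with the same marginals, whose drift is the conditional mean of the original drift given the current state. Thus $X^\sigma_t$ has the law of $I_t$.

It follows that $\mathbb E|b_t^\sigma(X_t^\sigma)|\le C+\sigma\sqrt{dt/(1-t)}$. The process therefore extends continuously to $t=1$, and for $\sigma\le1$,

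$$
\mathbb E\sup_{t\le\delta}|X^\sigma_t-X^\sigma_0|+\mathbb E\sup_{t\ge1-\delta}|X^\sigma_t-X^\sigma_1|\le C\sqrt\delta. \tag{2}
$$

**Manifold couplings.** Throughout, $\Pi$ has a continuous positive density $m$ with respect to volume on a compact $C^2$ submanifold $M\subset\mathbb R^{2d}$ of dimension $k<d$. The manifold may have a boundary and several components. The case $k=0$ is a finite dataset with arbitrary weights.

Let $J_t(\theta)$ be the restriction of $\gamma_t$ to the tangent space $T_\theta M$. Let $T_t(\theta)\subset\mathbb R^d$ be its image, and $P_t(\theta)$ the orthogonal projection onto $T_t(\theta)^\perp$.

**Collisions.** Distinct labels $\theta,\theta'\in M$ *collide* at $t\in(0,1)$ if $\gamma_t\theta=\gamma_t\theta'$. We then call them *partners*. Let $N_\delta(\theta)$ be the number of collision times of $\theta$ in $[\delta,1-\delta]$.

A label $\theta$ is *regular* if every $N_\delta(\theta)$ is finite and the following conditions hold whenever $t\in(0,1)$ and $\gamma_t\theta'=\gamma_t\theta$.

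- (R1) The label $\theta'$ is interior to $M$ and $J_t(\theta')$ is injective. This includes the case $\theta'=\theta$.
- (R2) If $\theta'\ne\theta$, then $P_t(\theta')(v_\theta-v_{\theta'})\ne0$.

By (R1) and compactness, a regular label has finitely many partners at each time.

**A1.** *Almost every label is regular, and $\int N_\delta\,d\Pi<\infty$ for every $\delta>0$.*

This is our only further assumption, and it holds generically.

**Proposition 1.** *Every finite dataset satisfies* **A1**. *If $d\ge2$ and $\Pi$ is any manifold coupling, then the law of $(x_0,Rx_1)$ satisfies* **A1** *for Haar-almost every $R\in SO(d)$.*

A time is *ordinary* if almost every label has no collision at that time. Under **A1**, all but countably many times are ordinary.

## 3 The vanishing-noise limit

**The junction.** Consider a collision of a regular label at $(t_*,x_*)$, and list all the labels $\theta_1,\dots,\theta_n$ that pass through this point. Write $v_j,J_j,T_j,P_j,\tau$ for the corresponding objects at $t_*$. The segments near $\theta_j$ sweep out a sheet in space-time, with tangent space

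$$
\Sigma_j=\{(s,y):y-sv_j\in T_j\}.
$$

Put $L=\bigcap_j\Sigma_j$. Lemma 2 below shows that we may assume $\dim L=k$. Let $W=\mathbb R^{1+d}/L$, identified with the Euclidean space $L^\perp$. Define

$$
e_j=[(1,v_j)]\in W,\qquad \xi_j(s,y)=P_j(y-sv_j),\qquad \rho_j=\frac{m(\theta_j)}{\det(J_j^\top J_j)^{1/2}}\,\varphi_j(\xi_j),
$$

where $\varphi_j$ is the density of $\mathcal N(0,\tau P_j)$ on $T_j^\perp$. Both $\xi_j$ and $\rho_j$ are functions on $W$.

The *mass* of stream $j$ is

$$
F_j=m(\theta_j)\,|\det H_j|,\qquad H_j:L\to T_{\theta_j}M,\quad H_j(s,y)=J_j^{-1}(y-sv_j).
$$

For a finite dataset, $F_j=\Pi(\{\theta_j\})$. We call $j$ *active* if $F_j>0$, or equivalently if $e_j\ne0$.

For active $j$, the map $(\ell,\lambda,\xi)\mapsto\ell+\lambda(1,v_j)+(0,\xi)$ from $L\times\mathbb R\times T_j^\perp$ to $\mathbb R^{1+d}$ has Jacobian $|\det H_j|\det(J_j^\top J_j)^{1/2}$. Hence, in the coordinates $u=\lambda e_j+[(0,\xi)]$ on $W$,

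$$
\rho_j(u)\,du=F_j\,d\lambda\,\varphi_j(\xi)\,d\xi. \tag{3}
$$

**Lemma 2.** *Under* **A1** *there is a set $\mathsf G$ of regular labels, of full measure, with the following property. At every collision of a label in $\mathsf G$, we have $\dim L=k$, the label itself is active, and all its active partners belong to $\mathsf G$. The set $\mathsf G$ can be chosen to avoid any given null set.*

The proof also explains the masses. If $\Phi$ is the local map sending labels near $\theta_i$ to their partners near $\theta_j$, then

$$
\frac{F_j}{F_i}=\frac{m(\theta_j)\,|\det d\Phi(\theta_i)|}{m(\theta_i)}. \tag{4}
$$

From now on, all collisions are collisions of labels in $\mathsf G$.

**The scattering map.** Put $\rho=\sum_j\rho_j$ and $q_j=\rho_j/\rho$, and consider the flow on $W$ given by

$$
\dot u=f(u),\qquad f=\sum_jq_je_j. \tag{5}
$$

For active $i$, a trajectory *enters as* $(i,\xi)$ if $u(s)-se_i$ converges as $s\to-\infty$ and $\xi_i(u(s))\to\xi$. *Leaving as* $(i,\xi)$ is defined in the same way at $+\infty$. Let $\nu$ be the measure on pairs $(i,\xi)$ whose $i$th component is $F_i\,\mathcal N(0,\tau P_i)$.

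**Proposition 3.**

1. *Up to time shifts, exactly one trajectory enters as any given $(i,\xi)$. For $\nu$-almost every $(i,\xi)$, it leaves as some $\mathcal S(i,\xi)$. The map $\mathcal S$ preserves $\nu$.*
2. *Let $p_{ij}$ be the probability that $\mathcal S(i,\xi)$ has index $j$ when $\xi\sim\mathcal N(0,\tau P_i)$. Then $F_ip_{ij}=F_jp_{ji}$.*
3. *If at least two labels are active, then $p_{ii}<1$ for some $i$.*

**The limit process.** Fix an ordinary time $t_0$. Draw $\theta_{t_0}\sim\Pi$, and then an *offset* $\xi_{t_0}\sim\mathcal N(0,\tau_{t_0}P_{t_0}(\theta_{t_0}))$. Between collisions, keep the label $\theta_t$ constant and solve

$$
d\xi_t=\Big(\dot P_t-\frac1{1-t}\Big)\xi_t\,dt+P_t\,dB_t,\qquad P_t=P_t(\theta_t). \tag{6}
$$

This is a Brownian bridge in the moving normal space. At each collision of the current label, apply $\mathcal S$ to the label and the offset.

We can now state the main result.

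**Proposition 4.** *Assume* **A1**.

1. *The process $(\theta_t,\xi_t)$ is almost surely well defined, with finitely many collisions in each compact subinterval of $[t_0,1)$.*
2. *As $\sigma\to0$, the process $X^\sigma$ converges in law in $C([0,1],\mathbb R^d)$ to a process $X$. For every ordinary $t_0$, the restriction of $X$ to $[t_0,1)$ has the law of $(\gamma_t\theta_t)$.*
3. *At every ordinary time $t\ge t_0$, we have $\theta_t\sim\Pi$ and $\xi_t\mid\theta_t\sim\mathcal N(0,\tau_tP_t)$. Given $\theta_t$, the label after its next collision has law $(p_{ij})_j$, where $i$ is the index of $\theta_t$ in that collision.*

*Outline of the proof.* Write $X_t^\sigma=\gamma_t\theta_t+\sigma Y_t^\sigma$. Away from collisions, Laplace's method shows that $Y^\sigma$ converges to a linear diffusion, whose normal part solves (6). A collision lasts for a time of order $\sigma$. The Brownian increments of $Y^\sigma$ vanish on that scale, which leaves the deterministic flow (5). A Gaussian tail estimate joins the two regimes. Finally, the known marginals of $X^\sigma$ prevent collisions from accumulating. The complete argument is in Appendix C.

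**Preserved couplings.** Let $\Pi^0$ be the law of $(X_0,X_1)$. The next statement is the vanishing-noise counterpart of Proposition 2 of De Bortoli et al. (2023).

**Corollary 5.** *Under* **A1**, *we have $\Pi^0=\Pi$ if and only if $\Pi$ is concentrated on a set of labels no two of which collide. Otherwise, $\Pi^0$ has strictly smaller quadratic cost than $\Pi$.*

*Proof.* If such a set exists, choose $\mathsf G$ inside it. Each collision then has a single active label, so the label never changes and $\Pi^0=\Pi$.

In general, Proposition 4 and Jensen's inequality give

$$
\mathbb E|X_1-X_0|^2\le\mathbb E\int_0^1|\dot X_t|^2\,dt=\int|v_\theta|^2\,d\Pi.
$$

Partners have different velocities, so equality forces the label to be almost surely constant. Apply Proposition 4(3) at a countable dense set of ordinary times. It shows that the labels having a collision with $p_{ii}<1$ form a null set. Choose $\mathsf G$ to avoid that set. A collision between two labels of $\mathsf G$ would now contradict Proposition 3(3). ∎

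## 4 Scattering, Metropolis and flow matching

We compute $\mathcal S$ in two cases. In each, it is a familiar sampling procedure.

**Two streams.** Suppose that exactly two labels, numbered $1$ and $2$, are active. Set

$$
w=v_1-v_2,\qquad n_j=\frac{P_jw}{|P_jw|},\qquad r=\frac{F_2}{F_1}.
$$

Write an incoming offset as $\xi=\zeta+\sqrt\tau\,G^{-1}(U)\,n_1$, with $\zeta\perp n_1$. Under $\mathcal N(0,\tau P_1)$, the variable $U$ is uniform on $(0,1)$.

**Proposition 6.** *For almost every $\xi$,*

$$
\mathcal S(1,\xi)=\begin{cases}\big(2,\ \zeta+\sqrt\tau\,G^{-1}(U/r)\,n_2\big),&U<r,\\[2pt]\big(1,\ \zeta+\sqrt\tau\,G^{-1}(U-r)\,n_1\big),&U>r.\end{cases}
$$

*In particular, $p_{12}=\min(1,F_2/F_1)$.*

*Proof.* The space $\Sigma_1+\Sigma_2$ has dimension $k+2$. Its slice $E$ at $s=0$ has dimension $k+1$ and contains $T_1$, $T_2$ and $w$. By (R2),

$$
E=T_1\oplus\mathbb Rw=T_2\oplus\mathbb Rw.
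$$

Thus $\xi_j=\zeta+\sqrt\tau z_jn_j$, with the same $\zeta\in E^\perp$ for both indices, and $(\zeta,z_1,z_2)$ are linear coordinates on $W$. In these coordinates, $e_1$ is a positive multiple of $\partial_{z_2}$ and $e_2$ is a negative multiple of $\partial_{z_1}$. By (3), the field $f$ is a positive function times

$$
F_1G'(z_1)\,\partial_{z_2}-F_2G'(z_2)\,\partial_{z_1}.
$$

It therefore conserves $\zeta$ and $G(z_1)+rG(z_2)$.

On entry, $z_2=-\infty$, so the conserved value is $U$. Leaving along stream $1$ means $z_2=+\infty$, and hence $G(z_1)=U-r$. This requires $U>r$. Leaving along stream $2$ means $z_1=-\infty$, and hence $G(z_2)=U/r$. This requires $U<r$. By Proposition 3, one of the two occurs for almost every $\xi$. ∎

By (4), $p_{12}$ is the Metropolis–Hastings–Green probability of accepting the partner as a proposal for the target $\Pi$. It is also the largest possible switching probability, because preserving the masses requires $F_1p_{12}=F_2p_{21}\le\min(F_1,F_2)$.

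**Any number of parallel sheets.** Suppose that all the $P_j$ equal the same projection $P$, as is always the case for a finite dataset. Put $\bar F_j=F_j/\sum_lF_l$. Consider flow matching, with the independent coupling, from $\mathcal N(0,\tau P)$ to $\sum_j\bar F_j\delta_{Pv_j}$. Let $\kappa(z)$ be the index of the atom generated from the noise $z$.

**Proposition 7.** *With $Z\sim\mathcal N(0,\tau P)$,*

$$
\bar F_i\,p_{ij}=\mathbb P\big(\kappa(-Z)=i,\ \kappa(Z)=j\big).
$$

*Proof.* Here $W=\mathbb R\times\operatorname{Im}P$ and $e_j=(1,Pv_j)$. Equation (5) becomes

$$
\dot y=\mathbb E[V\mid sV+Z=y],\qquad V\sim\sum_j\bar F_j\delta_{Pv_j}.
$$

Under the normalized measure $\nu$, the position $y(s)$ has the law of $sV+Z$, by formula (8) in Appendix B. In particular, $y(0)$ has the law of $Z$.

For $s\ge0$, the variables $s/(1+s)$ and $y/(1+s)$ turn this equation into the flow matching ODE. The outgoing index is therefore $\kappa(y(0))$. Since $-y(-s)$ is also a solution, the incoming index is $\kappa(-y(0))$. ∎

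The incoming and outgoing labels are thus the outputs of one generative model on two opposite noises.

## 5 Related work

**Bridge matching and couplings.** De Bortoli et al. (2023) characterize exact preservation at fixed $\sigma>0$. Han (2026) quantifies the information about the source that is lost in the Markovian projection, also at fixed noise. These results do not identify the coupling that replaces $\Pi$.

**Crossing interpolants.** The picture of paths being rewired where they intersect is due to Liu, Gong and Liu (2023). Hertrich, Chambolle and Delon (2025) study couplings for which the rectification ODE is ill-posed. Chambolle and Hertrich (2026) show that weak rectified couplings need not be unique. Closest to our question, Reu et al. (2025) show that noiseless training can memorize a pairing through its intersections, and observe that small noise breaks this memorization. Proposition 4 identifies the solution that Brownian noise selects. We know of no earlier derivation of this limit or of its switching rule.

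**Small noise and scattering.** Selection among ODE solutions by vanishing noise goes back to Bafico and Baldi (1982). Non-Markov limits caused by a rescaled offset occur in noisy heteroclinic networks (Bakhtin, 2011). In those works the drift is fixed, whereas here it varies on the scale of the noise. Appendix B adapts the wave maps and the volume argument against capture from classical scattering theory (Simon, 1971).

**Metropolis rules.** Acceptance probabilities with a Jacobian appear in Green (1995) and Tierney (1998). The update $U\mapsto U/r$ after acceptance is used by Neal (2020) to retain the uniform variable between steps. In Proposition 6 it arises from the dynamics.

## 6 Examples

### 6.1 Three pairs and a non-Markov limit

On the line, take

$$
\Pi=\tfrac12\delta_{(0,3)}+\tfrac14\delta_{(1,1)}+\tfrac14\delta_{(2,2)}.
$$

The moving segment meets the stationary ones at times $1/3$ and $2/3$, with $r=1/2$ each time. A sample on it stays on it exactly when its offset is positive.

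At the first collision, half of the samples from $0$ stay on the moving segment. By Proposition 6, they leave with a Gaussian offset conditioned to be negative. All the samples from $1$ join that segment, with a Gaussian offset conditioned to be positive.

A Brownian bridge has correlation $1/2$ between the two collision times. It therefore keeps its sign with probability $\frac12+\frac1\pi\arcsin\frac12=\frac23$. The limiting conditional law of the target follows.

| Source | Target $1$ | Target $2$ | Target $3$ |
|---|---|---|---|
| $0$ | $1/2$ | $1/3$ | $1/6$ |
| $1$ | $0$ | $1/3$ | $2/3$ |
| $2$ | $0$ | $0$ | $1$ |

This is neither the training coupling nor the optimal transport coupling. Given $X_{1/2}=3/2$, the probability of ending at $3$ is $1/3$ if $X_0=0$ and $2/3$ if $X_0=1$. So $X$ is not Markov, although every $X^\sigma$ is.

### 6.2 Mixtures of translation tasks

**A deterministic pairing with a random limit.** Let $d\ge2$ and $|e|=1$. With equal weights, pair the uniform law on the unit sphere with the point $e$, and the uniform law on the concentric sphere of radius $2$ with $-e$. All rotations of the target give congruent problems, so Proposition 1 gives **A1** for every one of them.

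An inner point $\omega$, with $a=\langle\omega,e\rangle$, collides exactly once. Its partner starts at $\omega+(\sqrt{3+a^2}-a)e$, and (4) gives

$$
r=\frac{2^{2-d}|a|}{\sqrt{3+a^2}}.
$$

If $a<0$, this is also the partner's last collision. The source $\omega$ is then sent to the wrong target $-e$ with limiting probability $r\in(0,1)$. No rotation removes this error.

**Opposite tasks.** Suppose that $(t,\theta)\mapsto\gamma_t\theta$ is an injective immersion of $(0,1)\times M$ into $\mathbb R^d$. Mix the coupling with its reversal, with equal weights. Each label then collides only with its reverse, at $t=1/2$, and $r=1$. The limit returns its input with probability one. This agrees with the behaviour reported in Section 6.2 of De Bortoli et al. (2023).

## 7 Discussion

For manifold data at vanishing noise, augmentation is needed exactly when collisions cannot be removed by discarding a null set of pairs. Without augmentation, the resulting coupling can be computed from the geometry and the masses of the segments.

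The results concern the exact drift in continuous time, for a fixed coupling, and we give no rate in $\sigma$. A learned drift or a discretization that does not resolve the collision window may behave differently. Couplings of dimension at least $d$, whose streams can overlap for a positive length of time, are not covered.

## References

- R. Bafico and P. Baldi. Small random perturbations of Peano phenomena. *Stochastics*, 1982.
- Y. Bakhtin. Noisy heteroclinic networks. *Probab. Theory Related Fields*, 2011.
- G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 2013.
- A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- V. De Bortoli, G.-H. Liu, T. Chen, E. A. Theodorou and W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
- P. J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 1995.
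- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.
- Z. Han. Displacement moments and path–terminal separation in Brownian interpolant sampling. arXiv:2610.37413, 2026.
- J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950, 2020.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- T. Reu, S. Dromigny, M. Bronstein and F. Vargas. Gradient variance reveals failure modes in flow-based generative models. arXiv:2510.18118, 2025.
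- Y. Shi, V. De Bortoli, A. Campbell and A. Doucet. Diffusion Schrödinger bridge matching. arXiv:2303.16852, 2023.
- B. Simon. Wave operators for classical particle scattering. *Comm. Math. Phys.*, 1971.
- L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.

## Organization of the appendix

Appendix A treats the geometry of collisions. Appendix B constructs the scattering map. Appendix C proves convergence.

## A Proofs of Proposition 1 and Lemma 2

### A.1 Proof of Proposition 1

For $k=0$, two distinct segments meet at most once, and they do so with different velocities. This gives **A1**.

**Transversality.** Let $k\ge1$ and write $\gamma_t^R(p,q)=(1-t)p+tRq$. At a zero with $(p,q)\ne0$, both $p$ and $q$ are nonzero. The derivative in $t$ spans $\mathbb R\,Rq$, and the derivatives in $R$ span $(Rq)^\perp$. The differential in $(t,R)$ is therefore onto.

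Fix an interior label $\theta$. By the parametric transversality theorem, for almost every $R$, zero is a regular value of each of the following maps:

- $(t,\theta')\mapsto\gamma_t^R(\theta'-\theta)$, for $\theta'\in\operatorname{int}M\setminus\{\theta\}$;
- the same map, for $\theta'\in\partial M$;
- $(t,h)\mapsto\gamma_t^Rh$, for $h$ in the unit sphere of $T_\theta M$.

The last two maps have $k<d$ variables, so they have no zeros. The first has no zeros if $k<d-1$. If $k=d-1$, its differential is invertible at every zero. This proves (R1) and (R2).

**Counting collisions.** Only the case $k=d-1$ remains. A collision with $\theta'$ in $[\delta,1-\delta]$ requires the unit secant $(p,q)=(\theta'-\theta)/|\theta'-\theta|$ to lie in

$$
K_R=\{|p|\ge\delta,\ |q|\ge\delta,\ Rq/|q|=-p/|p|\}.
$$

A subset of the unit sphere with diameter $\varepsilon$ meets $K_R$ with probability at most $C_\delta\varepsilon^{d-1}$. Taking fine covers and applying Fatou's lemma gives

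$$
\mathbb E_R\#(A\cap K_R)\le C_\delta\mathcal H^{d-1}(A)
$$

for every Borel set $A$. By the area formula, $\mathbb E_RN_\delta(\theta)$ is at most $C_\delta$ times the integral over $M$ of the Jacobian of the secant map. Since $M$ is compact and $C^2$, this Jacobian satisfies

$$
\frac{\operatorname{dist}(\theta'-\theta,T_{\theta'}M)}{|\theta'-\theta|^{k+1}}\le C|\theta'-\theta|^{1-k}.
$$

Its integral is bounded uniformly in $\theta$. Fubini's theorem now gives **A1** for almost every $R$. ∎

### A.2 Proof of Lemma 2

At a collision $(\theta,t,\theta')$ of a regular label, conditions (R1) and (R2) say that the differential of $\gamma_t(\theta'-\theta)$ in $(t,\theta')$ is injective. Apply the implicit function theorem to $k+1$ of its components. All nearby collisions then have the form $(\vartheta,\mathsf t(\vartheta),\Phi(\vartheta))$, where $\mathsf t$ and $\Phi$ are $C^1$. Countably many such charts cover all the collisions of regular labels.

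The differential of a $C^1$ function vanishes almost everywhere on its zero set. Apply this to $\gamma_{\mathsf t(\vartheta)}(\vartheta-\Phi(\vartheta))$ in each chart, and to the difference of the time functions of any two charts.

It follows that, at every collision of almost every label $\theta_i$, the charts of all partners have the same $d\mathsf t$. Moreover, for every partner $\theta_j$ and every $h\in T_{\theta_i}M$,

$$
\big(d\mathsf t(h),\,J_ih+v_i\,d\mathsf t(h)\big)=\big(d\mathsf t(h),\,J_j\,d\Phi_j(h)+v_j\,d\mathsf t(h)\big).
$$

The left side is injective in $h$, so its image is a $k$-dimensional subspace of $L$. By (R2), $(1,v_i)\notin\Sigma_j$ for $j\ne i$. Hence $\dim L=k$ and $i$ is active. The identity also gives $H_j=d\Phi_j\,H_i$, which proves (4).

In particular, $\Phi_j$ is a local diffeomorphism whenever $j$ is active. Therefore, for any null set, almost every label has no active partner in that set.

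Let $\mathsf G_0$ be the full-measure set just obtained, with any prescribed null set removed. Let $\mathsf G_{l+1}$ consist of the labels in $\mathsf G_l$ whose active partners all lie in $\mathsf G_l$. Each of these sets has full measure, and $\mathsf G=\bigcap_l\mathsf G_l$ has the required properties. ∎

## B Proof of Proposition 3

The field $f$ is smooth and bounded. Each $\rho_j$ is constant along $e_j$, so $\operatorname{div}(\rho f)=0$. The flow $\phi_s$ of $f$ therefore preserves $\rho\,du$. Write $F=\sum_jF_j$, and let $D_S$ be the ball of radius $S$ about the origin of $W$.

**Incoming and outgoing trajectories.** Let $i$ be active. Its label is regular, so $\xi_j(e_i)\ne0$ for all $j\ne i$. In particular, the active vectors $e_i$ are pairwise non-parallel. Comparing the Gaussian weights gives

$$
|f(u+se_i)-e_i|+|Df(u+se_i)|\le Ce^{-cs^2}\qquad\text{for }|s|\ge C(1+|u|). \tag{7}
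$$

Apply Gronwall's lemma to the flow and to its variational equation. By (7), the limits

$$
\Omega_i^\pm(u)=\lim_{s\to\pm\infty}\phi_{-s}(u+se_i)
$$

exist locally in $C^1$. Moreover, $s\mapsto\phi_s(\Omega_i^\pm u)$ is the unique trajectory asymptotic to $u+se_i$ at $\pm\infty$. Estimate (7) also shows that the trajectory entering as $(i,\xi)$ comes within distance $C(1+|\xi|)$ of the origin.

The maps $\Omega_i^\pm$ are injective and turn translation along $e_i$ into the flow. For a fixed sign, their images are disjoint. Since $\rho(u+se_i)\to\rho_i(u)$, they pull $\rho\,du$ back to $\rho_i\,du$. Combining this with (3), we obtain, for every measurable $g\ge0$,

$$
\int_{\operatorname{Im}\Omega_i^\pm}g\rho\,du=F_i\int\varphi_i(\xi)\int_{\mathbb R}g\big(u^\pm_{i,\xi}(s)\big)\,ds\,d\xi. \tag{8}
$$

Here $u^-_{i,\xi}$ is the trajectory entering as $(i,\xi)$, and $u^+_{i,\xi}$ is the one leaving as $(i,\xi)$.

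**Almost every incoming trajectory leaves.** Taking $g=\mathbf 1_{D_S}$ in (8) shows that almost every incoming trajectory spends a finite time in each ball.

Let $\chi$ be smooth, radial and nondecreasing in the radius, equal to $0$ on $D_S$ and to $1$ outside $D_{S+1}$. Put $g=(f\cdot\nabla\chi)_+$. The positive variation of $\chi$ along any line is at most $1$, so (3) gives

$$
\int g\rho\le\sum_i\int\rho_i\,(e_i\cdot\nabla\chi)_+\le F.
$$

On the other hand, $\int g\,ds\ge1$ along every trajectory that visits $D_S$ and later exits $D_{S+1}$.

Let $\mathsf B$ be the set of incoming data whose trajectories are not outgoing. These trajectories are disjoint from all the sets $\operatorname{Im}\Omega_j^+$. Apply (8) to both families and let $S\to\infty$. This gives $F+\nu(\mathsf B)\le F$, so $\nu(\mathsf B)=0$.

On its domain, $(\Omega_j^+)^{-1}\Omega_i^-$ carries $\rho_i\,du$ to $\rho_j\,du$ and commutes with translations of $\lambda$. By (3), $\mathcal S$ preserves $\nu$. This proves part 1.

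**Detailed balance.** The field $f$ is even, so $-u(-s)$ is a trajectory whenever $u(s)$ is. Thus

$$
\mathcal S(i,\xi)=(j,\xi')\quad\Longleftrightarrow\quad\mathcal S(j,-\xi')=(i,-\xi).
$$

Both $\mathcal S$ and the reflection of the offset preserve $\nu$. Hence $F_ip_{ij}=F_jp_{ji}$, which is part 2.

**Some mass switches.** Let $\ell_S$ be the length of an incoming trajectory inside $D_S$. With two active labels, the triangle inequality $|\sum_i\rho_ie_i|\le\sum_i\rho_i|e_i|$ is strict everywhere. Every chord of $D_S$ has length at most $2S$. By (8) and (3), there is therefore $c>0$ such that, for all $S\ge1$,

$$
\int\ell_S\,d\nu\le\int_{D_S}\Big|\sum_i\rho_ie_i\Big|\le2SF-c. \tag{9}
$$

Suppose that every $p_{ii}$ equals $1$. Almost every incoming trajectory then stays within some finite distance $a$ of a line $\mathbb Re_i$, and runs from one end of it to the other. For large $S$ we have $\ell_S\ge2\sqrt{S^2-a^2}$, so $\liminf_S(\ell_S-2S)\ge0$.

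Since the trajectory comes within $C(1+|\xi|)$ of the origin, we also have $\ell_S-2S\ge-2C(1+|\xi|)$ for every $S$. This lower bound is $\nu$-integrable. Fatou's lemma now contradicts (9), which proves part 3. ∎

## C Proof of Proposition 4

### C.1 The drift near a segment

For $\theta\in\mathsf G$, let $J_t^+$ be the pseudo-inverse of $J_t=J_t(\theta)$, and set

$$
A_t=\dot J_tJ_t^+-\frac{P_t}{1-t}.
$$

**Lemma 8.** *Suppose that $[t_0,t_1]\subset(0,1)$ contains at most one collision time $t_*$ of $\theta$. Uniformly for $t\in[t_0,t_1]$ and bounded $y$,*

$$
\frac{b_t^\sigma(\gamma_t\theta+\sigma y)-v_\theta}{\sigma}=A_ty+o(1)+O\big(\sigma^{-1}e^{-c(t-t_*)^2/\sigma^2}\big). \tag{10}
$$

*The last term is absent if there is no collision. At a collision, locally uniformly in $(s,y)$,*

$$
b^\sigma_{t_*+\sigma s}(x_*+\sigma y)\longrightarrow\sum_jq_j(s,y)\,v_j. \tag{11}
$$

*Proof.* Choose small neighbourhoods $O$ of $\theta$ and $O_j$ of its partners, with disjoint closures. For $t\in[t_0,t_1]$,

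$$
|\gamma_t(\vartheta-\theta)|\ge\begin{cases}c|\vartheta-\theta|,&\vartheta\in O,\\ c\big(|\vartheta-\theta_j|+|t-t_*|\big),&\vartheta\in O_j,\\ c,&\text{otherwise}.\end{cases} \tag{12}
$$

Near the zeros of the left side, this follows from (R1) and (R2). Elsewhere it follows from compactness.

At $x=\gamma_t\theta+\sigma y$, the posterior law of the label is proportional to

$$
\exp\Big(-\frac{|y-\gamma_t(\vartheta-\theta)/\sigma|^2}{2\tau_t}\Big)\,\Pi(d\vartheta).
$$

On $O$, rescale a chart by $\sigma$. The first bound in (12) provides Gaussian domination. Uniformly in $t$ and bounded $y$, the mass of $O$ is therefore

$$
(2\pi\tau_t\sigma^2)^{k/2}\Big(\frac{m(\theta)}{\det(J_t^\top J_t)^{1/2}}\,e^{-|P_ty|^2/2\tau_t}+o(1)\Big), \tag{13}
$$

and the mean of $(\vartheta-\theta)/\sigma$ conditionally on $O$ tends to $J_t^+y$.

By the other two bounds, each $O_j$ has mass at most $C\sigma^ke^{-c(t-t_*)^2/\sigma^2}$, and the rest of $M$ has mass at most $Ce^{-c/\sigma^2}$.

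If $\bar\theta$ is the posterior mean, the left side of (10) equals

$$
\frac{\gamma_1(\bar\theta-\theta)/\sigma-y}{1-t}.
$$

On $T_\theta M$ we have $\gamma_1=J_t+(1-t)\dot J_t$, and $J_tJ_t^+=\mathrm{Id}-P_t$. This proves (10).

For (11), apply (13) at each label $\theta_j$ of the collision, with $y-sv_j$ in place of $y$. The posterior converges to $\sum_jq_j\delta_{\theta_j}$. It remains to note that $(\gamma_1\theta_j-x_*)/(1-t_*)=v_j$. ∎

### C.2 Passage through one collision

Fix an ordinary time $t_0$. By the Markov property and the known marginals, we may construct all the processes $X^\sigma$ on $[t_0,1)$ from one Brownian motion, with

$$
X_{t_0}^\sigma=\gamma_{t_0}\theta+\sigma\sqrt{\tau_{t_0}}Z.
$$

The noise is additive, so we can argue for fixed $\theta\in\mathsf G$, fixed $Z$, and a fixed continuous path $B$. Put $Y_t^\sigma=(X_t^\sigma-\gamma_t\theta)/\sigma$, and let $Y$ solve

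$$
dY_t=A_tY_t\,dt+dB_t \tag{14}
$$

from $Y_{t_0}=\lim_\sigma Y_{t_0}^\sigma$. Before the first collision, (10) and Gronwall's lemma give $Y^\sigma\to Y$ locally uniformly.

**Approach.** Let $t_*$ be the first collision time, and let $i$ be the index of $\theta$ there. Put $y_-=Y_{t_*}$. Apply (10) until $|Y^\sigma|$ exceeds $1+\sup_{[t_0,t_*]}|Y|$. For large $S$, Gronwall's lemma gives

$$
\limsup_{\sigma\to0}\ \sup_{t_0\le t\le t_*-\sigma S}|Y_t^\sigma-Y_t|\le C\int_S^\infty e^{-cs^2}ds. \tag{15}
$$

The right side is less than $1$, so for small $\sigma$ the stopping does not occur on this interval.

**The collision window.** Set $y^\sigma(s)=(X^\sigma_{t_*+\sigma s}-x_*)/\sigma$. Its drift is the left side of (11). Its noise term $B_{t_*+\sigma s}-B_{t_*}$ tends to zero locally uniformly. By (15), $y^\sigma(-S)$ stays bounded.

Every sequence $\sigma\to0$ therefore has a subsequence along which $y^\sigma$ converges, locally uniformly on $\mathbb R$, to a solution of

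$$
\dot y=\sum_jq_j(s,y)\,v_j.
$$

Letting $S\to\infty$ in (15) shows that $y(s)-sv_i\to y_-$ as $s\to-\infty$. Near this asymptote, the Lipschitz constant of the right side is $O(e^{-cs^2})$, as in (7). The solution is thus unique, and the whole family $y^\sigma$ converges.

The curve $[(s,y(s))]$ solves (5) and enters as $(i,P_iy_-)$. Suppose that $\mathcal S$ is defined there, with value $(j,\xi')$. By (7) and the Gaussian bounds behind it, $1-q_j$ is integrable at $+\infty$ along the curve. Hence $y(s)-sv_j$ converges to some $y_+$, with $P_jy_+=\xi'$.

**Departure.** Centre the process at the new label $\theta_j\in\mathsf G$. At time $t_*+\sigma S$, its rescaled offset tends to $y(S)-Sv_j$. Apply (10) and Gronwall's lemma as in (15), letting first $\sigma\to0$ and then $S\to\infty$. Until the next collision of $\theta_j$, the rescaled offset converges to the solution of (14) for $\theta_j$, started from $y_+$ at $t_*$. Throughout the passage, $X^\sigma$ stays within $O(\sigma)$ of the broken line.

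### C.3 Iteration

Given the initial label, there are countably many finite itineraries, and each has deterministic collision times. Along any itinerary, (14) runs for a positive time before each collision. The incoming vector $y_-$ therefore has a density, and $P_iy_-$ almost surely avoids the null set where $\mathcal S$ is undefined.

We can thus iterate C.2 up to the first accumulation time $t_\infty$ of collisions, with $t_\infty=1$ if there is none. Almost surely, $X_t^\sigma\to\gamma_t\theta_t$ locally uniformly on $[t_0,t_\infty)$.

Set $\xi_t=P_tY_t$. Differentiating $P_tJ_t=0$ gives $P_t\dot J_t=-\dot P_tJ_t$. Consequently,

$$
\dot P_t+P_tA_t=\Big(\dot P_t-\frac1{1-t}\Big)P_t,
$$

and $\xi$ solves (6) between collisions. So $(\theta_t,\xi_t)$ is the process defined in Section 3.

### C.4 Marginals and absence of accumulation

Fix an ordinary time $t>t_0$. Choose measurably a label $\hat\theta(x)\in M$ that minimizes $|x-\gamma_t\hat\theta|$, and define

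$$
\Psi_\sigma(x)=\Big(\hat\theta(x),\ \frac{x-\gamma_t\hat\theta(x)}{\sigma}\Big).
$$

Let $\theta$ be a regular label with no collision at $t$, and let $x_\sigma=\gamma_t\theta+\sigma(y+o(1))$. By (12), $(\hat\theta(x_\sigma)-\theta)/\sigma$ is bounded. Each of its limit points minimizes $|y-J_th|$ over $h\in T_\theta M$. Therefore

$$
\Psi_\sigma(x_\sigma)\longrightarrow(\theta,P_ty). \tag{16}
$$

Apply (16) to $I_t$, which has the law of $X_t^\sigma$. It shows that the law of $\Psi_\sigma(X_t^\sigma)$ converges to

$$
\Gamma_t=\Pi(d\theta)\,\mathcal N(0,\tau_tP_t(\theta))(d\xi).
$$

By Lemma 2, we may take $\mathsf G$ to avoid the labels that collide at $t$. Then (16) also gives $\Psi_\sigma(X_t^\sigma)\to(\theta_t,\xi_t)$ almost surely on $\{t<t_\infty\}$. Fatou's lemma, applied to nonnegative bounded continuous test functions, yields

$$
\mathbb P\big((\theta_t,\xi_t)\in\cdot\ ,\ t<t_\infty\big)\le\Gamma_t. \tag{17}
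$$

Now let $t_0=s_0<\dots<s_n=t_1$ be ordinary times in $[\delta,1-\delta]$. By (17),

$$
\mathbb E\sum_l\mathbf 1\{s_l<t_\infty\text{ and }\theta_{s_l}\text{ has a collision in }(s_l,s_{l+1}]\}\le\int N_\delta\,d\Pi.
$$

As the mesh tends to zero, the lower limit of the sum is at least the number of collisions undergone by the process in $[t_0,t_1]$. Fatou's lemma and **A1** show that this number is almost surely finite. Hence $t_\infty=1$, which proves part 1. Both sides of (17) now have mass one, so they are equal.

Equation (6) propagates the covariance $\tau_tP_t$. Indeed, $\dot P_tP_t+P_t\dot P_t=\dot P_t$, so the right side of its covariance equation, evaluated at $\tau_tP_t$, is

$$
\tau_t\dot P_t+(1-2t)P_t=\frac{d}{dt}(\tau_tP_t).
$$

Given $\theta_t$, the offset therefore reaches the next collision with law $\mathcal N(0,\tau P_i)$. This proves part 3.

Finally, $X^\sigma$ converges in law on $[t_0,t_1]$ for every ordinary $t_0$ and every $t_1<1$. Estimate (2) controls the two remaining end intervals uniformly in $\sigma$. The laws on $C([0,1],\mathbb R^d)$ are thus Cauchy in the bounded-Lipschitz metric as $\sigma\to0$, and their limit has the stated restrictions. This proves part 2. ∎
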